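# A SHORT PROOF OF THE CONVERGENCE THEOREM FOR COMPLEXITY REGULARIZATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Barron (1991) bounded the risk of a complexity-penalized estimator by its index of resolvability, giving separate arguments for bounded loss, squared error, and log-likelihood. We obtain all three bounds by taking the expectation of one pointwise inequality. The inequality lets each candidate function have its own exponent, so that square-root and linear penalties are handled together. No tail probability is estimated, and the one auxiliary result, Hoeffding's lemma, is proved. All the constants improve on the original ones. For squared error, the threshold for the penalty multiplier falls from $5b^2/3$ to $b^2/2$.

## 1. Introduction

Complexity regularization chooses a function from a countable list by minimizing empirical loss plus a penalty based on codelength. The theorem of Barron (1991) says that the risk of this choice is at most of the order of the best penalized regret on the list. Its three cases were proved from the inequalities of Hoeffding, Bernstein, and Chernoff, each followed by an integration of tail bounds. The likelihood case also needed a change of measure and a result of Barron and Cover (1991).

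Shorter arguments have since been found for the individual cases. For likelihood, the shortest we know is that of Barron and Li for penalty multiplier 2 (Li (1999); see also Brinda and Klusowski (2018)). It bounds the selected term by the logarithm of a sum of exponentials and applies Jensen's inequality. Zhang (2006) reaches every multiplier above 1 by convex duality and a comparison of Rényi and Hellinger divergences. Grünwald and Mehta (2020) carry this method to other losses, including squared error, through central and witness conditions. For square-root penalties, the short route we know combines a union bound with a tail inequality and integrates, as in Bartlett, Boucheron, and Lugosi (2002). The notes of Nowak (2007) treat the three cases separately.

The logarithm of a sum uses one exponent for all candidates. This suits a linear penalty but not a square-root penalty, as the example below shows. We dispense with the logarithm and use the tangent-line inequality

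$$x\le \frac{e^{\tau x}}{e\tau},\qquad \tau>0, \tag{1}$$

with $\tau$ chosen separately for each candidate. The passage from a fixed function to the selected one then takes a single line, common to all three cases, and what remains is a short calculation for one observation. Tail bounds and their integration, Bernstein's inequality and its variance estimate, change of measure, and convex duality all drop out. The likelihood case alone is about as long as the Barron–Li argument. The saving is that the rest of the theorem needs no second method.

The ingredients have precedents. Bounding a maximum by a sum of nonnegative majorants is classical, see Lai and Robbins (1976). Expectation bounds with a data-dependent exponent are studied by Grünwald, Pérez-Ortiz, and Mhammedi (2023, Section 5). Comparing with a fixed candidate only in expectation is part of the Barron–Li argument. The sub-Gaussian calculation for squared error appears in van Erven et al. (2015). The inequality in Section 5.3 is a pointwise form of part of Zhang (2006, Proposition 3.1), also known as the refined Young inequality of Kittaneh and Manasrah (2010). Our contribution is the reduction of the whole theorem to (14) below, together with the choice of exponents in Section 5.1.

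EXAMPLE 1.1: WHY ONE EXPONENT IS NOT ENOUGH

Give the $k$th candidate the complexity $C_k=2\ln(k+1)$, so that $\sum_{k\ge1}e^{-C_k}<1$. Let $W_k$ be its expected loss, minus its empirical loss on $n$ observations, minus the penalty $\lambda\sqrt{C_k/n}$. By Jensen's inequality,

$$Ee^{\tau W_k}\ge \exp\{-\tau\lambda\sqrt{2\ln(k+1)/n}\},$$

and these terms have infinite sum for every fixed $\tau>0$. Section 5.1 restores summability by using exponents of order $\sqrt{nC_k}$.

## 2. The Three Loss Functions

The data $(X_i,Y_i)$, $1\le i\le n$, are independent copies of a pair $(X,Y)$. For a distortion function $d$, the regret of $f$ is

$$r(f)=E\,d(Y,f(X))-d^*, \tag{2}$$

where $d^*$ is the infimum of the expected distortion over all measurable functions. Thus $r(f)\ge0$. A function attaining $d^*$ is denoted by $f^*$. For a general bounded distortion we need only that $d^*$ is finite, and not that it is attained.

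For the squared error $d(Y,f(X))=(Y-f(X))^2$, we have $f^*(X)=E[Y\mid X]$ and

$$r(f)=E(f(X)-f^*(X))^2. \tag{3}$$

In the likelihood case, $d(Y,f(X))=-\ln p(Y\mid f(X))$, where the $p(\cdot\mid f(x))$ are probability densities with respect to a measure $\mu$ and the true conditional density is $p(\cdot\mid f^*(x))$. The regret is the relative entropy

$$r(f)=E\ln\frac{p(Y\mid f^*(X))}{p(Y\mid f(X))}, \tag{4}$$

which may be infinite. Accuracy is measured by the mean squared Hellinger distance

$$H^2(f)=E\int\Big(\sqrt{p(y\mid f(X))}-\sqrt{p(y\mid f^*(X))}\Big)^2\mu(dy). \tag{5}$$

## 3. The Estimators and Their Indices of Resolvability

Let $\Gamma_n$ be a countable set of functions with complexities satisfying

$$\sum_{f\in\Gamma_n}e^{-C_n(f)}\le s,\qquad C_n(f)\ge l>0, \tag{6}$$

where $s$ and $l$ do not depend on $n$. For $\lambda>0$, consider the penalties

$$\pi^{(1)}(f)=\lambda\sqrt{C_n(f)/n},\qquad \pi^{(2)}(f)=\lambda C_n(f)/n. \tag{7}$$

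**Definition:** For $j=1,2$, the *complexity regularization estimator* is a measurable choice of minimizer

$$f_n^{(j)}\in\operatorname*{argmin}_{f\in\Gamma_n}\Big(\frac1n\sum_{i=1}^n d(Y_i,f(X_i))+\pi^{(j)}(f)\Big), \tag{8}$$

and the *index of resolvability* is

$$R_n^{(j)}=\inf_{f\in\Gamma_n}\big(r(f)+\pi^{(j)}(f)\big). \tag{9}$$

We use natural logarithms, as Barron does in his proof, although his statement is in bits. Conversion from bits multiplies $C_n$ by $\ln2$. To keep the penalties unchanged, $\lambda$ is multiplied by $\sqrt{\log_2e}$ for bounded loss and by $\log_2e$ for squared error. For likelihood, the whole criterion is rescaled and $\lambda$ stays the same. His three conditions then read $\lambda>b/\sqrt2$, $\lambda>5b^2/3$, and $\lambda>1$.

## 4. The Risk Bounds

**Convergence Theorem:** *Under (6), the following hold for every $n\ge1$.*

*If $d(Y,f(X))$ lies in an interval of length $b>0$ for each $f\in\Gamma_n$, and $\lambda\ge b/\sqrt2$, then*

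$$E\,r(f_n^{(1)})\le R_n^{(1)}+\frac{sb}{\sqrt{8n}}. \tag{10}$$

*For squared error, if $Y$ and all the $f(X)$, $f\in\Gamma_n$, lie in one interval of length $b$, and $\lambda>b^2/2$, then*

$$E\,r(f_n^{(2)})\le\Big(1-\frac{b^2}{2\lambda}\Big)^{-2}\Big(R_n^{(2)}+\frac{\lambda s}{en}\Big). \tag{11}$$

*In the likelihood case, if $\lambda>1$, then*

$$E\,H^2(f_n^{(2)})\le\frac1{\min(1,\lambda-1)}\Big(R_n^{(2)}+\frac{\lambda s}{en}\Big). \tag{12}$$

*In particular, the first risk is $O(R_n^{(1)})$ and the other two are $O(R_n^{(2)})$, so each tends to zero when its index does.*

The last sentence follows from the three bounds, because $R_n^{(1)}\ge\lambda\sqrt{l/n}$ and $R_n^{(2)}\ge\lambda l/n$.

This statement contains all of Barron's conclusions (18)–(21). His constant $(s+1)b\sqrt{\pi/2}$ is replaced by $sb/\sqrt8$, and (11) and (12) also sharpen the explicit bounds (44) and (48) in his proof. His consequences for the $L^1$ distance and for Gaussian errors follow from (12) as before.

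## 5. Proof of the Convergence Theorem

Fix one of the three cases and drop the superscript $j$. We may assume $R_n<\infty$. Put $U_f=d(Y,f(X))-d^*$ in the bounded case, and $U_f=d(Y,f(X))-d(Y,f^*(X))$ in the other two. Let $L(f)$ be the sample average of $U_f$ plus $\pi(f)$. The subtracted term does not depend on $f$, so $f_n$ minimizes $L$. Also $EL(f)=r(f)+\pi(f)$.

Take any nonrandom numbers $D(f)\ge0$ and $t_f>0$, and any $g\in\Gamma_n$ with $r(g)<\infty$. Then

$$D(f_n)-L(g)\;\le\;D(f_n)-L(f_n)\;\le\;\sum_{f\in\Gamma_n}\frac{e^{nt_f(D(f)-L(f))}}{e\,nt_f}. \tag{13}$$

The second step holds because, by (1), the term $f=f_n$ alone is large enough, and the other terms are nonnegative. (A term with $L(f)=+\infty$ is zero.) Take expectations term by term, use independence, and take the infimum over $g$. This gives

$$E\,D(f_n)\le R_n+\sum_{f\in\Gamma_n}\frac{e^{-nt_f\pi(f)}\big(Ee^{t_f(D(f)-U_f)}\big)^n}{e\,nt_f}. \tag{14}$$

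For the linear penalty a common exponent will do. Suppose that some $t\ge1/\lambda$ satisfies

$$Ee^{-tU_f}\le1-tD(f)\quad\text{for all }f\in\Gamma_n. \tag{15}$$

Then $Ee^{t(D(f)-U_f)}\le1$, since $1-x\le e^{-x}$. Also $nt\pi(f)\ge C_n(f)$, so (14) and (6) give

$$E\,D(f_n)\le R_n+\frac{\lambda s}{en}. \tag{16}$$

It remains to choose $D$ and the exponents. In the first two cases we use Hoeffding's lemma, which is stated and proved at the end of this section.

### 5.1. PROOF FOR BOUNDED LOSS

Take $D=r$ and $t_f=(u_f/b)\sqrt{8/n}$, where $u_f=1+\sqrt{C_n(f)}$. By the Lemma and $\lambda\ge b/\sqrt2$, the numerator in (14) is at most

$$\exp\{nt_f^2b^2/8-nt_f\pi(f)\}\le\exp\{u_f^2-2u_f\sqrt{C_n(f)}\}=e^{1-C_n(f)}.$$

The denominator is at least $e\sqrt{8n}/b$, because $u_f\ge1$. Summing with (6) proves (10).

### 5.2. PROOF FOR SQUARED ERROR

Take $t=1/\lambda$ and put $a=1-tb^2/2$, so that $0<a\le1$. With $\Delta=f(X)-f^*(X)$, we have $|\Delta|\le b$ and $U_f=\Delta^2-2\Delta(Y-f^*(X))$. The Lemma, applied to $Y$ given $X$ with $\theta=2t\Delta$, yields

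$$E[e^{-tU_f}\mid X]\le e^{-t\Delta^2+t^2b^2\Delta^2/2}=e^{-v},\qquad v=ta\Delta^2.$$

Since $0\le v/2\le tb^2/2=1-a$, we have $e^{-v}\le1-v+v^2/2\le1-av$. Averaging over $X$ gives (15) with $D=a^2r$, and (16) is then (11).

### 5.3. PROOF FOR LIKELIHOOD

Take $t=\max(1/2,1/\lambda)$, so that $1/2\le t<1$. The likelihood ratio $V=e^{-U_f}$ satisfies $EV\le1$ and $E\sqrt V=1-H^2(f)/2$. The arithmetic–geometric mean inequality, with weights $2t-1$ and $2-2t$, gives

$$V^t\le(2t-1)V+(2-2t)\sqrt V.$$

Hence $Ee^{-tU_f}\le1-(1-t)H^2(f)$. This is (15) with $D=(1/t-1)H^2=\min(1,\lambda-1)H^2$, and (16) is then (12). ∎

**Lemma** (Hoeffding (1963))**:** *If $Z$ takes values in an interval of length $b$, then $Ee^{\theta(Z-EZ)}\le e^{\theta^2b^2/8}$ for every real $\theta$.*

**Proof of the Lemma:** We give the standard argument, as in Boucheron, Lugosi, and Massart (2013, Lemma 2.2). The function $\psi(\theta)=\ln Ee^{\theta(Z-EZ)}$ has $\psi(0)=\psi'(0)=0$. Differentiating twice shows that $\psi''(\theta)$ is the variance of $Z$ under the law reweighted by $e^{\theta Z}/Ee^{\theta Z}$. Under that law $Z$ is still within $b/2$ of the midpoint of the interval, so $\psi''\le b^2/4$. Taylor's theorem gives $\psi(\theta)\le\theta^2b^2/8$. ∎
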